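\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\Large\sc Testing for variance breaks under an arbitrary innovation law: adaptation is free exactly up to Lipschitz smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\em Abstract:} We consider the detection of an abrupt break in a variance that also changes smoothly, when the law of the innovations is unknown. For H\"older smoothness $\beta\le1$ we construct a test whose level is guaranteed at every sample size and for every innovation law. Under a weak moment condition and no shape restriction, it attains the local minimax detection boundary of each law up to a constant. This boundary is determined by a smoothed Fisher information, and for a Lipschitz variance it ranges from $(\log n/n)^{1/3}$ to $\log n/n$. The restriction $\beta\le1$ is sharp. For every $\beta>1$, ignorance of the innovation law costs a power of $n$, whatever test is used.

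\medskip
\noindent{\em Keywords:} Unconditionally heteroscedastic errors; Variance breaks; Distribution-free test; Adaptation; Detection boundary.

\section{Introduction}

The usual tests for a variance break, such as those of Incl\'an and Tiao (1994) and Sans\'o {\it et al.} (2004), take the variance to be constant under the null hypothesis. Ben Hajria {\it et al.} (2017) pointed out that these tests confuse a smooth drift with a break. They proposed to test a Lipschitz variance against a piecewise Lipschitz one, with i.i.d. innovations of unspecified law. Their polynomially corrected CUSUM test has low power in simulations, which they regard as the cost of controlling the level. This raises the question of what that cost really is.

Bibinger {\it et al.} (2017) answered it for a volatility driven by Brownian motion. If the variance is H\"older of order $\beta\le1$, the smallest detectable break is of order $(\log n/n)^{\beta/(2\beta+1)}$. Casini and Perron (2021) obtained a similar bound for evolutionary spectra. Wu and Zhou (2019) detect jumps of order $n^{-1/3}$, up to logarithms, in a trend with nonstationary errors.

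These rates are those of regular innovation laws. A law whose density has an edge, a pole or a rough part carries much more information on the scale, and a test designed for it can detect far smaller breaks. Since the law is unknown in practice, one would like a single test that does as well as each specially designed one.

For the estimation of a location parameter, such adaptation is classical when the law is symmetric with finite Fisher information (Stone, 1975). For irregular laws it fails in general, even among symmetric unimodal densities (Compton and Valiant, 2025). The positive results known to us rely on structure, such as one-sided errors (Jirak {\it et al.}, 2014) or symmetry and shape constraints (Compton and Valiant, 2025; Compton and Schramm, 2026; see also Wang and Gao, 2026).

The aim of this work is to settle the question for variance breaks. For $\beta\le1$, one test is valid for all innovation laws in finite samples and is locally minimax at every law satisfying a weak moment condition (Propositions \ref{plow}--\ref{ppower}). For $\beta>1$ no test can match the boundary available when the law is known (Propositions \ref{pindex} and \ref{pimp}). The threshold has a simple explanation. At resolution $s$ the innovation law has about $1/s$ unknown parameters. The sample splits into about $s^{-1/\beta}$ windows on which the variance moves by less than $s$. At the detection boundary each window carries just enough information for one decision, so the law can be learned when $1/s\le s^{-1/\beta}$.

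Several tools are borrowed. Smoothed Fisher information was used as a finite sample benchmark for location by Gupta {\it et al.} (2022). Learning a score on a split sample is as in Bickel (1982). Bounded comparisons of two densities come from Le Cam (1986) and Baraud {\it et al.} (2017). Products of factors with mean at most one are used as in Waudby-Smith and Ramdas (2024). The first lower bound follows the scheme of Ingster and Suslina (2003), and the second hides a random pattern in the density, as Compton and Valiant (2025) do.

Section \ref{S2} gives the model and the lower bound, and Section \ref{S3} the test. Section \ref{S4} shows that Lipschitz smoothness is the threshold. Examples follow in Section \ref{S5}, and the proofs come last.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, also for nonnegative sequences, and $\chi^2(P\|Q)=\int(dP-dQ)^2/dQ$. If $Z$ has law $F$, then $F_u$ is the law of $Z+u$. The level $\alpha\in(0,1)$ is fixed. Positive constants $c,C$ may change from line to line. They depend on the fixed parameters, but not on $n$, the variance function, the innovation law or the resolution $s$.

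\section{Limits to the detection of a variance break}\label{S2}

We observe $u_t=g(t/n)\epsilon_t$, $t=1,\dots,n$, where $g>0$ is deterministic and the $\epsilon_t$ are i.i.d. With $f=\log g$,
\[
Y_t:=\log|u_t|=f(t/n)+Z_t,\qquad Z_t:=\log|\epsilon_t|\sim F .
\]
We call $F$ the innovation law. As usual in this problem, a test is a function of the squares $u_t^2$, possibly randomized. This is no restriction if $\epsilon_t$ is symmetric. A conditional mean, if present, is taken as known.

Fix $\beta,L,B>0$ and $M\ge3$, and put $r=\lceil\beta\rceil$. Let $\Sigma(\beta,L)$ be the set of functions on $[0,1]$ with $|f^{(r-1)}(x)-f^{(r-1)}(y)|\le L|x-y|^{\beta-r+1}$.

\medskip
\noindent{\bf Assumption A1: Smooth variance.} $f\in\Sigma(\beta,L)$ and $|f|\le B$.

\medskip
\noindent{\bf Assumption A1$'(\delta)$: Smooth variance with a break.} $f=f_0+\zeta\one_{[\tau,1]}$, where $f_0\in\Sigma(\beta,L)$, $\tau\in[0.1,0.9]$, $|\zeta|\ge\delta$ and $|f|\le B$.

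\medskip
\noindent{\bf Assumption A2: Moments.} $E\exp(|Z_1|/2)\le M$.

\medskip
We test A1 against A1$'(\delta)$. The case $\beta=1$ is the problem of Ben Hajria {\it et al.} (2017), with a bound on the Lipschitz constant. Some bound is needed, since a steep ramp between two dates produces the same data as a break. Assumption A2 only asks for moments of order $\pm1/2$ of $|\epsilon_t|$, and is not used for the level.

To define the detection boundary, fix an integer $q\ge2+1/\beta$. Let $W$ be independent of $Z\sim F$, with density
\begin{equation}\label{kernel}
w(x)\propto S(x)^{2q}+S(x+\pi q)^{2q},\qquad S(x)=\frac{\sin(x/2q)}{x/2q}.
\end{equation}
Then $w(x)\asymp(1+|x|)^{-2q}$, and the Fourier transform of $w$ vanishes outside $[-1,1]$. Let $I_F(s)$ be the Fisher information for location of $Z+sW$. For a constant $A>0$ define
\begin{equation}\label{delta}
\delta_n(F)=\sup\{s>0:\ n\,s^{2+1/\beta}I_F(s)\le A\log n\}.
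\end{equation}
We have $(\mathrm{Var}\,Z+s^2\mathrm{Var}\,W)^{-1}\le I_F(s)\le Cs^{-2}$, by the Cram\'er--Rao inequality and Lemma \ref{lband} below. Hence, under A2 and for large $n$,
\begin{equation}\label{range}
c(\log n/n)^{\beta}\le\delta_n(F)\le C(\log n/n)^{\beta/(2\beta+1)} .
\end{equation}

Let $\mathcal N_n(F)$ be the set of laws of $Z+U$, where $U$ is independent of $Z$, $|U|\le1$ and $EU^2\le\delta_n(F)^2EW^2$. It contains $F$. Its elements are obtained by multiplying the innovation by an independent factor $1+O_p(\delta_n(F))$.

\begin{prop}\label{plow}
Let $\beta\le1$ and $A>0$. There is $c>0$ such that, for every $F$ satisfying {\rm A2}, some $F^*\in\mathcal N_n(F)$ has the following property. Under the law $F^*$, every test of level $\alpha$ for {\rm A1} has power at most $\alpha+o(1)$ at some $f$ satisfying {\rm A1}$'(c\delta_n(F))$. The test may depend on $F^*$, and the $o(1)$ is uniform in $F$.
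\end{prop}

A statement about all laws needs some such neighbourhood. For instance, if $|\epsilon_t|=1$ then $\delta_n(F)\asymp(\log n/n)^\beta$, while the data reveal every break larger than $2Ln^{-\beta}$. Lower bounds at $F$ itself are given in Section \ref{S4}.

\section{Testing for a variance break without knowing the innovation law}\label{S3}

In this section $\beta\le1$. The observations at odd dates are used to learn a score, and those at even dates to test. Take $\kappa\in(0,1/20]$ and put $\bar s=B/(4\kappa)$. Fix $\vartheta>0$ such that $L(2\vartheta)^\beta\le\kappa$ and $2\vartheta\bar s^{1/\beta}\le1/20$. For a resolution $s$ put
\[
h=\lfloor\vartheta ns^{1/\beta}\rfloor,\qquad K=\lceil5s^{-1}\log n\rceil,\qquad\rho=B/s+2 .
\]
A function in $\Sigma(\beta,L)$ then moves by at most $\kappa s$ over $2h$ dates. We use all $s\in\{2^i:i\in\Z\}$ with $s\le\bar s$ and $h\ge1$. If $u_t=0$, we use the convention $w(\pm\infty)=0$.

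\medskip
\noindent{\bf Learning the score.} Cut the odd dates into consecutive blocks of $h$ dates, the last one possibly shorter. An {\em alignment} $\theta$ assigns to each block a number in $\kappa\Z\cap[-\rho,\rho]$. Write $\theta_t$ for the number of the block containing $t$, and set
\[
N_k(\theta)=\sum_{t\ \rm odd}w(k-Y_t/s+\theta_t),\qquad
D(\theta)=\sum_{|k|\le K}\frac{(N_{k-1}(\theta)-N_k(\theta))^2}{N_{k-1}(\theta)+N_k(\theta)},
\]
with $0/0=0$. Thus $N(\theta)$ is a smoothed histogram of the realigned blocks, and $D(\theta)$ is a discrete Fisher information. Let $\hat\theta$ maximize $D$, and define
\begin{equation}\label{score}
\psi_s(y)=\sum_{|k|\le K}\varphi_k\,w(k-y),\qquad
\varphi_k=\frac{N_{k-1}(\hat\theta)-N_k(\hat\theta)}{N_{k-1}(\hat\theta)+N_k(\hat\theta)} .
\end{equation}
Since $\sum_kw(k-y)=1$ for real $y$, we have $|\psi_s|\le1$.

\medskip
\noindent{\bf The statistic.} For an integer $j\in[0.1n,0.9n+1]$, let $\mathcal L$ be the last $h$ even dates before $j$, and $\mathcal R$ the first $h$ even dates from $j$ on. For $z\in\kappa\Z\cap[-3\rho,3\rho]$ and $\lambda=\pm\kappa^2$ put
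\begin{align*}
T(s,j,z,\lambda)={}&\min_{|u|\le\kappa}\sum_{t\in\mathcal R}\log\{1+\lambda\psi_s(Y_t/s-z+u)\}\\
&+\min_{|u|\le\kappa}\sum_{t\in\mathcal L}\log\{1-\lambda\psi_s(Y_t/s-z+u)\}.
\end{align*}
The two minima allow for the smooth changes within the windows. Let $m_n\le n^C$ be the number of quadruples $(s,j,z,\lambda)$. The test rejects when
\begin{equation}\label{test}
\max_{s,j,z,\lambda}T(s,j,z,\lambda)\ge\log(m_n/\alpha).
\end{equation}
It uses nothing about $F$, and it involves neither $A$ nor $M$.

\begin{prop}\label{plevel}
For every $n$ and every innovation law, the test \eqref{test} rejects with probability at most $\alpha$ under {\rm A1}.
\end{prop}

\begin{prop}\label{ppower}
Let $\beta\le1$, and let $\kappa$ be small enough, depending only on $w$. There are constants $A$ and $C$ such that the following holds for all large $n$ and every $F$ satisfying {\rm A2}. Under {\rm A1}$'(C\delta_n(F))$ and any innovation law in $\mathcal N_n(F)$, the test \eqref{test} rejects with probability at least $1-C/n$.
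\end{prop}

By Propositions \ref{plow}--\ref{ppower}, $\delta_n(F)$ is the minimax detection boundary on the neighbourhood of $F$, up to constants. It is the same whether or not the law is known, and one test attains it for all $F$ at once. We make no claim of computational efficiency for the maximization of $D$. Proposition \ref{plevel} remains true if $\hat\theta$ is any function of the odd observations.

\section{Lipschitz smoothness is the threshold for adaptation}\label{S4}

We now let $\beta>0$ be arbitrary and compare tests at a fixed law, without neighbourhoods. For $0<a\le2$ and a constant $\Lambda\ge2$, let $\mathcal F_a$ be the class of laws satisfying A2 and
\[
\Lambda^{-1}u^a\le H^2(F,F_u)\le\Lambda u^a,\qquad0<u\le1 .
\]
Regular laws have $a=2$. Nothing is assumed about the number, position or type of the singularities, and the density may be nowhere differentiable. Put
\[
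r_n=(\log n/n)^{\beta/(a\beta+1)} .
\]

\begin{prop}\label{pindex}
Let $F\in\mathcal F_a$.
\begin{itemize}
\item[(i)] If $\beta\le1$, then $\delta_n(F)\asymp r_n$. Hence the power of \eqref{test} under {\rm A1}$'(Cr_n)$ tends to one, uniformly on $\mathcal F_a$.
\item[(ii)] If $\beta>1$, there is a test depending on $F$ whose error probabilities under {\rm A1} and {\rm A1}$'(Cr_n)$ tend uniformly to zero.
\item[(iii)] Let $\beta>0$ and $\eta>0$. There is $c>0$ such that, under $F$, every test of level $\alpha$ has power at most $\alpha+\eta+o(1)$ at some $f$ satisfying {\rm A1}$'(cn^{-\beta/(a\beta+1)})$. If moreover
\begin{equation}\label{chi}
\chi^2(F_u\|F)\le Cu^a\quad\text{for small }u>0,
\end{equation}
then the power is at most $\alpha+o(1)$ at some $f$ satisfying {\rm A1}$'(cr_n)$.
\end{itemize}
\end{prop}

\begin{prop}\label{pimp}
Let $0<a<2$, and let $\Lambda$ be large enough. There is a family $\mathcal G\subset\mathcal F_a$ of laws satisfying \eqref{chi} with the following property. For every $\beta>1$ there are $\gamma>0$ and functions $f_n$ satisfying {\rm A1}$'(n^\gamma r_n)$ such that, for every sequence of tests,
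\[
\sup_{F\in\mathcal G}\big\{P_{0,F}(\text{reject})+P_{f_n,F}(\text{accept})\big\}\ge1-o(1).
\]
\end{prop}

Thus, for $a<2$ and every $\beta$, the worst-case boundary over $\mathcal F_a$ is of exact order $r_n$ when the law is known. A single test attains this order on $\mathcal F_a$ if and only if $\beta\le1$. We do not determine the best exponent $\gamma$.

\section{Illustrative examples}\label{S5}

Take $\beta=1$. Gaussian, logistic and Student innovations have $a=2$. The test then detects breaks of order $(\log n/n)^{1/3}$, which is the rate of Bibinger {\it et al.} (2017). Its level holds in finite samples, and no fourth moment is required.

If $\epsilon_t$ has density proportional to $(1-x^2)^\nu$ on $(-1,1)$, with $|\nu|<1$, then $a=1+\nu$. (Such computations can be found in Ibragimov and Has'minskii, 1981, Chapters V and VI.) The same test now detects breaks of order $(\log n/n)^{1/(2+\nu)}$. This is $(\log n/n)^{1/2}$ for uniform innovations and $(\log n/n)^{2/3}$ for the arcsine law. By Proposition \ref{pindex}(iii), knowing the law could gain at most the logarithmic factor.

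The densities in $\mathcal G$ are positive and continuous, with roughness spread over a whole interval. For each of them the test attains $(\log n/n)^{1/(1+a)}$, and knowing the law gains at most a constant factor.

\section*{Proofs}
\setcounter{equation}{0}\renewcommand{\theequation}{P.\arabic{equation}}

We use the standard facts that $H^2$ is jointly convex, is subadditive over products and decreases under convolution. Also, a density $p$ with Fisher information $R$ satisfies $H^2(p,p(\cdot-u))\le u^2R/4$. We write $R_F(s)=s^2I_F(s)$ for the Fisher information of $Z/s+W$.

Let $x,x'$ be nonnegative densities, let $e=H^2(x,x')$, and let $|\varphi|\le1$. From $x'\le2x+2(\sqrt x-\sqrt{x'})^2$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{transfer}
\int\varphi^2x'\le2\int\varphi^2x+2e,\qquad
\Big|\int\varphi(x-x')\Big|^2\le e\Big(6\int\varphi^2x+4e\Big).
\end{equation}

\begin{lem}\label{lband}
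Let $X$ be any real random variable. Put $p(x)=Ew(x-X)$, $R=\int p'^2/p$ and $\pi_k(u)=p(k-u)$ for $k\in\Z$. With constants depending only on $w$:
\begin{itemize}
\item[(i)] $\sum_k\pi_k(u)=1$ and $|p'|\le Cp$, so that $R\le C$;
\item[(ii)] $\sum_k\{\pi_k'(u)^2+\pi_k''(u)^2\}/\pi_k(u)\le CR$ for every $u$;
\item[(iii)] $cR\le H^2(p,p(\cdot-1))\le R/4$.
\end{itemize}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lband}.}\quad
Poisson summation gives $\sum_kw(k-y)=1$. Since $w\asymp(1+|x|)^{-2q}$, we have $w*w\le Cw$, and hence $w*p\le Cp$. Every Schwartz function $v$ satisfies $|v|\le Cw$. The Cauchy--Schwarz inequality therefore gives, for bounded $\xi$,
\begin{equation}\label{CS}
(v*\xi)^2/p\le C\,w*(\xi^2/p).
\end{equation}
Choose $v$ with Fourier transform equal to one on $[-1,1]$. Then $p'=v'*p$, which gives (i). Also $p'=v*p'$ and $p''=v'*p'$. Applying \eqref{CS} with $\xi=p'$ and summing over $\Z-u$ gives (ii).

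Next choose $v$ with Fourier transform $i\omega/(1-e^{-i\omega})$ on $[-1,1]$. Then $p'=v*(p-p(\cdot-1))$. Integrating \eqref{CS} yields $R\le C\int(p-p(\cdot-1))^2/p$. This is at most $CH^2(p,p(\cdot-1))$, because $p(\cdot-1)\le Cp$ by (i). The upper bound in (iii) was recalled above. \hfill$\square$

\medskip
Fix a smooth nondecreasing function $\Phi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\delta$ put
\begin{equation}\label{bump}
f_\tau(x)=\delta\{\one_{[\tau,1]}(x)-\Phi((x-\tau)/b)\},\qquad b=C\delta^{1/\beta}.
\end{equation}
For a suitable $C$, this function satisfies A1$'(\delta)$ whenever $\tau\in[0.1,0.9]$. It takes values in $[0,\delta]$ and vanishes outside $[\tau,\tau+b)$, an interval containing at most $nb+1$ design points.

\begin{lem}\label{lhide}
Suppose that $\chi^2(G_u\|G)\le x$ for $0\le u\le\delta$. Under the innovation law $G$, a test that rejects with probability at most $\alpha$ at $f=0$ has power at most $\alpha+\{Cb\,e^{(nb+1)x}\}^{1/2}$ at one of the $f_\tau$.
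\end{lem}

\noindent{\bf Proof of Lemma \ref{lhide}.}\quad
Take $J=\lfloor0.8/b\rfloor$ dates for which the supports are disjoint. Under $f=0$ the $J$ likelihood ratios are independent, with mean one and second moment at most $(1+x)^{nb+1}$. Their average has variance at most $J^{-1}e^{(nb+1)x}$. The square root of this variance bounds the difference between the average power and the size. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{plow}.}\quad
Choose $s\in(\delta_n(F)/2,\delta_n(F)]$ with $ns^{1/\beta}R\le A\log n$, where $R=R_F(s)$. Let $G$ be the law of $Z+sW$, and let $\delta=\eta s$ with $\eta\le1$. By Lemma \ref{lband}(i), the density $p$ of $Z/s+W$ changes by a bounded factor over distances at most one. Hence, for $0\le u\le\delta$,
\[
\chi^2(G_u\|G)\le\frac us\int_0^{u/s}\!\!\int\frac{p'(y-v)^2}{p(y)}\,dy\,dv\le C\eta^2R .
\]
The exponent in Lemma \ref{lhide} is thus at most $C\eta^2(A\log n+1)$. By \eqref{range}, $b\le n^{-1/4}$ for large $n$. For small $\eta$ the power is therefore at most $\alpha+o(1)$ under $G$.

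Finally let $F^*$ be the law of $Z+sW\one\{|sW|\le1\}$, which belongs to $\mathcal N_n(F)$. For each $f$, replacing $G$ by $F^*$ changes the law of the sample by at most $nP(|W|>1/s)\le Cns^{2q-1}$ in total variation. This tends to zero by \eqref{range} and the choice of $q$. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{plevel}.}\quad
Condition on the odd observations, so that $\psi=\psi_s$ is fixed, and fix $(s,j,z,\lambda)$. For $t\in\mathcal L\cup\mathcal R$ put $e_t=\{f(t/n)-f(j/n)\}/s$. Under A1, $|e_t|\le\kappa$. We shift each window by the drift of the other one:
\[
\xi_t=\frac\lambda h\sum_{t'\in\mathcal L}\psi(Y_t/s-z+e_{t'})\quad(t\in\mathcal R),\qquad
\xi_{t'}=-\frac\lambda h\sum_{t\in\mathcal R}\psi(Y_{t'}/s-z+e_t)\quad(t'\in\mathcal L).
\]
For each pair $(t,t')$, the variables $Y_t/s+e_{t'}$ and $Y_{t'}/s+e_t$ have the same law, namely that of $\{Z+f(j/n)\}/s+e_t+e_{t'}$. Hence $\sum_{t\in\mathcal L\cup\mathcal R}E\xi_t=0$. The $\xi_t$ are independent and $|\xi_t|<1$, so
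\[
E\prod_t(1+\xi_t)=\prod_t(1+E\xi_t)\le1 .
\]
By concavity of the logarithm,
\[
\sum_{t\in\mathcal R}\log(1+\xi_t)\ge\frac1h\sum_{t'\in\mathcal L}\ \sum_{t\in\mathcal R}\log\{1+\lambda\psi(Y_t/s-z+e_{t'})\},
\]
and the right side is at least the first minimum in $T$. The same argument applies to $\mathcal L$. Thus $Ee^T\le1$. Markov's inequality and a union bound complete the proof. \hfill$\square$

\medskip
The next two lemmas show that the odd observations produce a useful score.

\begin{lem}\label{lcount}
Let the $X_t$ be independent real random variables. Put $N_k=\sum_tw(k-X_t)$ and $\mu_k=EN_k$, for $k$ in a set of $d$ integers. Then $P\{H^2(N,\mu)>7d+4y\}\le e^{-y}$ for $y>0$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lcount}.}\quad
The weights $w(k-X_t)$ have sum at most one. Convexity then gives, for real $\lambda_k$,
\[
E\exp\Big(\sum_k\lambda_kN_k\Big)\le\exp\Big(\sum_k\mu_k(e^{\lambda_k}-1)\Big).
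\]
Let $J_k$ be $\sqrt{N_k}-\sqrt{\mu_k}$ rounded towards zero. Let $j$ be a possible value of the vector $J$, so that $\sqrt{\mu_k}+j_k>0$. Put $x_k=(\sqrt{\mu_k}+j_k)^2$ and $e^{\lambda_k}=\sqrt{x_k/\mu_k}$. On $\{J=j\}$ we have $\lambda_kN_k\ge\lambda_kx_k$ for all $k$. Also $\lambda_kx_k\ge x_k-\sqrt{x_k\mu_k}$. Markov's inequality yields
\[
P(J=j)\le\exp\Big(\sum_k\big(2\sqrt{x_k\mu_k}-\mu_k-x_k\big)\Big)=e^{-|j|^2}.
\]
Hence $Ee^{|J|^2/2}\le3^d$. The result follows from $H^2(N,\mu)\le2|J|^2+2d$. \hfill$\square$

\begin{lem}\label{llearn}
Let $\beta\le1$. There are $c_0,c_1,C_1>0$, depending only on $w$, such that the following holds when $\kappa$ is small enough (depending only on $w$) and $A_0$ and $n$ are large enough. Let $s\le\bar s$, and let $f$ be as in {\rm A1}$'$ with $|\zeta|\le16\kappa s$. Suppose that $Ee^{|Z|/2}\le2M$ and that $R=R_F(s)$ satisfies
\begin{equation}\label{info}
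ns^{1/\beta}R\ge A_0\log n .
\end{equation}
Then, with probability at least $1-1/n$, there are $V\ge R$ and $|u^*|\le2\rho-1$ such that
\[
m'(u)\ge c_1V\quad\text{and}\quad E\psi_s^2(Z/s+u)\le C_1V\qquad\text{for }|u-u^*|\le c_0 .
\]
Here $m(u)=E\psi_s(Z/s+u)$, and both expectations are over $Z$ alone, with $\psi_s$ held fixed.
\end{lem}

\noindent{\bf Proof of Lemma \ref{llearn}.}\quad
Apply Lemma \ref{lband} to $X=Z/s$, and note that $\pi_k(u+1)=\pi_{k-1}(u)$. Let $n_1$ be the number of odd dates. For an alignment $\theta$ put $d_t=f(t/n)/s-\theta_t$, so that
\[
\mu_k(\theta):=EN_k(\theta)=\sum_{t\ \rm odd}\pi_k(d_t).
\]
Since $R\le C$, condition \eqref{info} implies $h\ge1$ and $hR\ge\vartheta A_0(\log n)/2$. In this proof, $c_w$ and $C_w$ denote constants depending only on $w$, and $C$ does not depend on $A_0$.

{\em Step 1: all histograms concentrate.} There are at most $2n/h$ blocks, and at most $n^C$ values for each. Apply Lemma \ref{lcount} on $-K-1\le k\le K$, with a union bound over the alignments. With probability at least $1-1/n$, for all $\theta$,
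\begin{equation}\label{conc}
H^2(N(\theta),\mu(\theta))\le e:=C\Big(\frac1s+\frac nh\Big)\log n\le C\,\frac nh\log n\le\frac{C}{A_0}\,nR .
\end{equation}
The middle inequality uses $1/s\le Cs^{-1/\beta}$, which holds because $\beta\le1$. We work on the event \eqref{conc}.

{\em Step 2: some alignment is informative.} We have
\[
\int_0^1H^2(\pi(u),\pi(u+1))\,du=H^2(p,p(\cdot-1)).
\]
By Lemma \ref{lband}(iii), some $u_0\in[0,1]$ satisfies $H^2(\pi(u_0),\pi(u_0+1))\ge c_wR$. On each block $f/s$ oscillates by at most $17\kappa$. So there is an alignment $\theta^*$ with $|d_t-u_0|\le18\kappa$ for all odd $t$. Lemma \ref{lband}(ii) gives $H^2(\pi(u),\pi(u_0))\le C_wR(u-u_0)^2$, and convexity gives $H^2(\mu(\theta^*)/n_1,\pi(u_0))\le C_w\kappa^2R$. For small $\kappa$, the triangle inequality yields
\[
\sum_{k\in\Z}\big(\sqrt{\mu_{k-1}(\theta^*)}-\sqrt{\mu_k(\theta^*)}\big)^2\ge c_wnR .
\]
For large $n$, the terms with $|k|>K$ contribute at most
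\[
Cn\{P(|Z|>2\log n)+K^{-3}\}\le Cn\{n^{-1}+s^3/\log^3n\}.
\]
This is $o(nR)$, because $R\ge c\log n/n$ by \eqref{info} and $R\ge cs^2$ by the Cram\'er--Rao inequality. Now use \eqref{conc} with $A_0$ large, together with $(x-y)^2/(x+y)\ge(\sqrt x-\sqrt y)^2$. We obtain
\[
\hat D:=D(\hat\theta)\ge D(\theta^*)\ge c_wnR .
\]

{\em Step 3: the learned score works at some shift.} From now on $N$, $\mu$ and $d_t$ refer to $\hat\theta$. By \eqref{score},
\[
\sum_k\varphi_k(N_{k-1}-N_k)=\sum_k\varphi_k^2(N_{k-1}+N_k)=\hat D .
\]
For $A_0$ large we have $e\le\hat D/100$. Then \eqref{transfer} gives
\[
\sum_k\varphi_k(\mu_{k-1}-\mu_k)\ge\hat D/2,\qquad\sum_k\varphi_k^2\mu_k\le3\hat D .
\]
We have $m(u)=\sum_k\varphi_k\pi_k(u)$. Put $v(u)=\sum_k\varphi_k^2\pi_k(u)$. The last two inequalities imply
\[
\sum_{t\ \rm odd}\{m(d_t+1)-m(d_t)-v(d_t)/12\}\ge\hat D/4\ge c_wnR .
\]
So one of the $d_t$, say $d$, satisfies $m(d+1)-m(d)\ge c_wV$, where $V=v(d)+R$. This does not require $\hat\theta$ to be close to the true path. By the mean value theorem, $m'(u^*)\ge c_wV$ for some $u^*\in[d,d+1]$. Since $|d|\le2\rho-2$, we have $|u^*|\le2\rho-1$.

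{\em Step 4: it works near that shift.} Let $|u-d|\le2$. Lemma \ref{lband}(i) gives $v(u)\le C_wv(d)$. Lemma \ref{lband}(ii) and the Cauchy--Schwarz inequality then give $|m''(u)|\le C_w\{v(u)R\}^{1/2}\le C_wV$. Hence $m'\ge c_1V$ within a distance $c_0\le1$ of $u^*$. Finally, $E\psi_s^2(Z/s+u)\le v(u)$ by Jensen's inequality. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{ppower}.}\quad
Let $s$ be the power of two with $8\kappa\le|\zeta|/s<16\kappa$. Since $|\zeta|\le2B$, we have $s\le\bar s$. By taking the constant $C$ of the proposition large, we can make $\delta_n(F)/s$ as small as we wish. In particular $ns^{1/\beta}R_F(s)>A\log n$.

Let $\tilde F\in\mathcal N_n(F)$ be the true law. Let $p$ and $\tilde p$ be the densities of $Z/s+W$ and $(Z+U)/s+W$. By convexity, $H^2(p,\tilde p)\le R_F(s)EU^2/(4s^2)$. Lemma \ref{lband}(iii) and the triangle inequality give
\[
\tfrac12R_{\tilde F}(s)^{1/2}\ge H(\tilde p,\tilde p(\cdot-1))\ge H(p,p(\cdot-1))-2H(p,\tilde p)\ge cR_F(s)^{1/2}.
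\]
For $A$ large, $\tilde F$ therefore satisfies \eqref{info}, and $s$ is one of the resolutions used by the test. Moreover $\tilde F$ satisfies A2 with $2M$ in place of $M$. From now on $Z\sim\tilde F$ and $R=R_{\tilde F}(s)$. We condition on odd observations for which the conclusion of Lemma \ref{llearn} holds, and we take $\kappa\le\min\{c_0/19,\,c_1/(4C_1)\}$.

Suppose that $\zeta>0$, and take $\lambda=\kappa^2$; the case $\zeta<0$ is symmetric, with $\lambda=-\kappa^2$. Put $j=\lceil n\tau\rceil$, and choose $z$ in the grid within $\kappa$ of $f_0(j/n)/s-u^*$. For $|u|\le\kappa$, the argument $Y_t/s-z+u$ equals $Z_t/s+u^*$ plus a shift that does not depend on the even observations. This shift lies in $[-3\kappa,3\kappa]$ for $t\in\mathcal L$, and in $[5\kappa,19\kappa]$ for $t\in\mathcal R$. Put $m_0=m(u^*+4\kappa)$. The mean of $\psi_s(Y_t/s-z+u)$ is then at most $m_0-\kappa c_1V$ on $\mathcal L$, and at least $m_0+\kappa c_1V$ on $\mathcal R$. Its second moment is at most $C_1V$ on both windows.

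If the $\xi_t$ are independent with $|\xi_t|\le1/2$, then $E(1+\xi_t)^{-1}\le\exp(-E\xi_t+2E\xi_t^2)$. Hence, with probability at least $1-n^{-3}$,
\[
\sum_t\log(1+\xi_t)\ge\sum_t(E\xi_t-2E\xi_t^2)-3\log n .
\]
Apply this to both sums in $T$, for all $u$ in a grid of mesh $1/n$. Since $|\psi_s'|\le C$, passing to all $|u|\le\kappa$ costs at most a constant. The terms in $m_0$ cancel. With probability at least $1-C/n$ we obtain
\[
T(s,j,z,\lambda)\ge2h\lambda V(\kappa c_1-2\lambda C_1)-C\log n\ge c_1\kappa^3hR-C\log n .
\]
Since $hR\ge\vartheta A_0(\log n)/2$, this exceeds $\log(m_n/\alpha)$ when $A_0$ is large. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{pindex}.}\quad
Put $H(u)=H(F,F_u)$. Under A2 there is $C$ such that $H(u)\ge1/2$ for $|u|\ge C$. Since $H(ku)\le kH(u)$ for integers $k\ge1$,
\begin{equation}\label{tight}
\inf_{|u|\ge u_0}H(u)\ge c(u_0)>0\qquad\text{for every }u_0>0 .
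\end{equation}
So on $\mathcal F_a$ we have $H^2(u)\asymp\min(|u|,1)^a$ for all $u$.

(i) Lemma \ref{lband}(iii) gives $R_F(s)\le CH^2(s)\le Cs^a$. Conversely, let $G$ be the law of $Z+sW$. By convexity, $H^2(F,G)\le EH^2(sW)\le Cs^a$. For $k\ge1$ with $ks\le1$,
\[
c(ks)^{a/2}\le H(ks)\le2H(F,G)+H(G,G_{ks})\le Cs^{a/2}+\tfrac k2R_F(s)^{1/2}.
\]
Fixing $k$ large gives $R_F(s)\ge cs^a$ for small $s$. Together with \eqref{range}, this shows that $\delta_n(F)\asymp r_n$. The claim on the power follows from Proposition \ref{ppower}.

(ii) Let $\delta=C_2r_n$ and $\ell=\lfloor\eta n\delta^{1/\beta}\rfloor$, with $\eta$ small and $C_2$ large. For an integer $j\in[0.1n,0.9n+1]$, consider the window $j-r\ell\le t<j+r\ell$. The derivatives of the smooth part up to order $r-1$ are bounded by a constant. So on the window this part is within $C\eta^\beta\delta$ of an element of a fixed set $\mathcal P$ of polynomials in $t$ of degree less than $r$. For large $n$ we can take $|\mathcal P|\le n^C$, with $C$ not depending on $\eta$ or $C_2$.

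Call {\em broken} any function $P_1=P+\zeta'\one\{t\ge j\}$ with $P\in\mathcal P$, $\zeta'\in\eta^\beta\delta\Z$ and $\delta/2\le|\zeta'|\le3B$. Let $P_0\in\mathcal P$. For $j\le t<j+\ell$, the $r$-th difference of $P_1-P_0$ over the points $t,t-\ell,\dots,t-r\ell$ equals $\zeta'$. One of these points therefore has $|P_1-P_0|\ge2^{-r-1}\delta$. These $\ell$ sets of points are disjoint.

Let $x_t$ and $y_t$ be the densities of $F_{P_1(t)}$ and $F_{P_0(t)}$, with respect to a measure that also dominates the true law of $Y_t$. Put $\varphi_t=(x_t-y_t)/(x_t+y_t)$. Then
\[
\Delta:=\sum_t\int\frac{(x_t-y_t)^2}{x_t+y_t}\ge\sum_tH^2(x_t,y_t)\ge c\ell\delta^a .
\]
Say that $P_1$ {\em beats} $P_0$ if $\sum_t\varphi_t(Y_t)>0$. This sum has mean $\Delta/2$ under $(x_t)$ and mean $-\Delta/2$ under $(y_t)$.

Suppose that $f$ is within $C\eta^\beta\delta$ of one of $P_0,P_1$ on the window. The sum of the squared Hellinger distances from the true laws to the corresponding densities is then at most $C\ell(\eta^\beta\delta)^a$. This is at most $\Delta/100$ for small $\eta$. By \eqref{transfer}, the mean of $\sum_t\varphi_t(Y_t)$ keeps its sign and is at least $\Delta/4$ in absolute value, and the variance is at most $3\Delta$. By Bernstein's inequality, the comparison goes the wrong way with probability at most $\exp(-c\ell\delta^a)$.

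Reject if, for some $j$, some broken function beats every element of $\mathcal P$. Under A1, one element of $\mathcal P$ approximates $f$ on each window. Under A1$'(\delta)$, one broken function approximates $f$ on the window at $j=\lceil n\tau\rceil$. Both error probabilities are thus at most $n^C\exp(-c\ell\delta^a)$. Since $\ell\delta^a\asymp\eta C_2^{a+1/\beta}\log n$, they tend to zero when $C_2$ is large.

(iii) The squared Hellinger distance between the laws of the sample under $f=0$ and under $f_{1/2}$ from \eqref{bump} is at most $C(nb+1)\delta^a$. For $\delta=cn^{-\beta/(a\beta+1)}$ this is at most $Cc^{a+1/\beta}+o(1)$, which proves the first claim. For the second, apply Lemma \ref{lhide} with $\delta=cr_n$ and $x=C\delta^a$. The exponent is at most $Cc^{a+1/\beta}\log n+o(1)$, while $b$ is bounded by a fixed negative power of $n$. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{pimp}.}\quad
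{\em Step 1: the family.} Let $\Psi$ be a compactly supported orthonormal wavelet of class $C^1$ (Daubechies, 1992, Chapters 6 and 7). Thus $\int\Psi=0$ and the functions $2^{j/2}\Psi(2^jx-k)$ are orthonormal. Put $\Psi_{jk}(x)=\Psi(2^jx-k)$, and keep only the pairs $(j,k)$ for which $\Psi_{jk}$ is supported in $[0,1]$. For large $j$ there are of order $2^j$ such pairs at level $j$. Let $p_0$ be the standard normal density. For $\sigma_{jk}\in[-1,1]$ define
\[
p_\sigma=p_0+\eta\sum_j2^{-ja/2}\sum_k\sigma_{jk}\Psi_{jk}.
\]
Fix $\eta>0$ so small that $|p_\sigma-p_0|\le p_0/2$ for all $\sigma$. Then $p_\sigma$ is a density satisfying A2. Let $\mathcal G$ consist of the $p_\sigma$ with all $\sigma_{jk}=\pm1$.

The term of level $j$ has $L^2$ norm at most $C2^{-ja/2}$, and its derivative has norm at most $C2^{j(1-a/2)}$. A shift by $u$ therefore changes it by at most $C2^{-ja/2}\min(1,2^j|u|)$ in $L^2$. Summing over $j$, and using $p_\sigma\ge p_0/2$, gives
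\[
H^2(F,F_u)\le\chi^2(F_u\|F)\le C|u|^a,\qquad F\in\mathcal G,\ |u|\le1 .
\]

For the reverse bound, note that
\[
\langle p_\sigma,2^{j/2}\Psi_{jk}\rangle=\pm\eta2^{-j(1+a)/2}+O(2^{-3j/2}).
\]
For large $j$ the squares of these coefficients sum over $k$ to at least $c2^{-ja}$. Since $\int\Psi=0$, each square is at most $C2^j\iint(p_\sigma(x)-p_\sigma(y))^2dx\,dy$, where $x$ and $y$ range over the supporting interval of $\Psi_{jk}$. These intervals have bounded overlap and $p_\sigma$ is bounded. With $H(u)=H(F,F_u)$, it follows that $\sup_{0<v\le u}H(v)\ge cu^{a/2}$ for small $u$. By the triangle inequality, for integers $k\ge1$ with $ku$ small,
\[
c(ku)^{a/2}\le\sup_{0<v\le ku}H(v)\le kH(u)+Cu^{a/2}.
\]
Fixing $k$ large gives $H(u)\ge cu^{a/2}$ for small $u$, and \eqref{tight} covers the remaining $u\le1$. Hence $\mathcal G\subset\mathcal F_a$ for large $\Lambda$.

{\em Step 2: the fine levels cannot be learned.} Let $\delta=n^\gamma r_n$, and let $f_n$ be the function \eqref{bump} with $\tau=1/2$. It vanishes at the design points outside a set $\mathcal W$ of at most $Cn\delta^{1/\beta}$ dates. Draw the $\sigma_{jk}$ as independent uniform signs. Fix a level $J$, and condition on the signs with $j\le J$. Let $\bar p$ be $p_\sigma$ with the levels $j>J$ removed. All the bounds below are uniform in the conditioning.

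For $f\in\{0,f_n\}$, let $P_f$ be the law of the sample averaged over the remaining signs. Let $Q_f$ agree with $P_f$ outside $\mathcal W$, but make the $Y_t$, $t\in\mathcal W$, independent of each other and of the rest, with densities $\bar p(\cdot-f(t/n))$.

Order the dates so that $\mathcal W$ comes last. The map $\sigma\mapsto p_\sigma$ is affine. So under $P_f$, the conditional density of $Z_t$ given the earlier observations is $p_{\hat\sigma}$, where $\hat\sigma$ is the posterior mean of $\sigma$. By orthogonality,
\[
\chi^2(p_{\hat\sigma}\|\bar p)\le C\sum_{j>J}\sum_k2^{-j(1+a)}\hat\sigma_{jk}^2 .
\]
Conditioning also on all the other signs can only increase $E\hat\sigma_{jk}^2$. Given those signs, the earlier observations have product laws $P_+$ and $P_-$, according to the value of $\sigma_{jk}$. Therefore
\[
E\hat\sigma_{jk}^2\le\frac12E\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le EH^2(P_+,P_-)\le Cn2^{-j(1+a)} .
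\]
The chain rule for the Kullback--Leibler divergence now gives
\begin{equation}\label{KL}
\mathrm{KL}(P_f\|Q_f)\le C|\mathcal W|\,n\,2^{-J(1+2a)} .
\end{equation}
On the other hand, the Fisher information of $\bar p$ is at most $C2^{J(2-a)}$, so that
\begin{equation}\label{HQ}
H^2(Q_0,Q_{f_n})\le C|\mathcal W|\,\delta^2\,2^{J(2-a)} .
\end{equation}

{\em Step 3: choice of the level.} Put $\nu=(1-1/\beta)/(3+a)$, which is positive because $\beta>1$. Choose $J$ with $2^{-J}\asymp r_n^{1-\nu}$. Using $nr_n^{a+1/\beta}=\log n$, both \eqref{KL} and \eqref{HQ} are at most
\[
Cn^{\gamma(2+1/\beta)}(\log n)^2\,r_n^{\nu(2-a)} .
\]
This tends to zero for small $\gamma>0$. Hence the total variation distance between $P_0$ and $P_{f_n}$ tends to zero. The sum of the two error probabilities of any test, averaged over $\sigma$, is therefore at least $1-o(1)$. \hfill$\square$

\section*{References}
\begin{description}\small\itemsep0pt
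\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} 207, 425--517.
\item Ben Hajria, R., Khardani, S. and Ra\"{\i}ssi, H. (2017). Testing for breaks in variance structures with smooth changes. arXiv:1707.06904.
\item Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. {\it Ann. Statist.} 45, 1542--1578.
\item Bickel, P.J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.
\item Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
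\item Daubechies, I. (1992). {\it Ten Lectures on Wavelets}. SIAM.
\item Gupta, S., Lee, J.C.H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. {\it Adv. Neural Inf. Process. Syst.} 35.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.
\item Incl\'an, C. and Tiao, G.C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. {\it J. Amer. Statist. Assoc.} 89, 913--923.
\item Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Jirak, M., Meister, A. and Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it Ann. Statist.} 42, 1970--2002.
\item Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Sans\'o, A., Arag\'o, V. and Carrion, J.L. (2004). Testing for changes in the unconditional variance of financial time series. {\it Rev. Econ. Financ.} 4, 32--53.
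\item Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} 3, 267--284.
\item Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. {\it J. R. Stat. Soc. B} 86, 1--27.
\item Wu, W. and Zhou, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.
\end{description}

\end{document}
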